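# An Almost Linear Bound on the Number of Generic LTI Systems Passivized by One Transformation of Bounded Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** A system that can fault is often handled by one input-output transformation that passivizes all of its modes. We ask how many modes one transformation can handle. The modes are generic proper linear time-invariant systems with $d$ inputs and $d$ outputs. The transformation may be dynamic, provided that its order is bounded by some function of the order of the modes. We show that the answer is at most $2d(1+\log_2 d)(2+\ln d)$, and that this is optimal up to a factor $O(\log d)$. For $d=1,2,3$, the answer is exactly $1,3,6$. These results follow from upper bounds for generic simultaneous stabilization by controllers of bounded order. For that problem we also find the exact answer, $\lceil 3m/2\rceil$, when the systems have $m\ge2$ inputs and two outputs. The main proof uses Hodge theory and a parity obstruction on the Grassmannian.

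## 1 Introduction

Passivity-based design requires passive components, so a component that is not passive has to be modified first. Input-output (I/O) transformations do this by combining feedback, feedthrough and gains [Xia et al. (2018)]. Sharf and Zelazo (2019) parameterized the constant transformations that take all systems with given passivity indices to systems with prescribed ones. Their first application is a single transformation for several systems, such as the nominal and faulty modes of an agent. Each mode adds a constraint, which raises the question of how many modes can be accommodated.

For linear time-invariant (LTI) modes and dynamic transformations, this question is equivalent to one about simultaneous stabilization [Saeks and Murray (1982), Vidyasagar and Viswanadham (1982), Blondel (1994)]. Let $\kappa(m,p)$ be the largest number of generic proper systems with $m$ inputs and $p$ outputs that one controller can stabilize. As in Ghosh and Byrnes (1983), the order of the controller is bounded in terms of the order of the systems. Those authors proved $\kappa(m,p)\ge\max(m,p)$, with equality if $\min(m,p)=1$. Ghosh and Wang (2000, 2002) raised the lower bound to $m+p-1$. For $\min(m,p)\ge2$, we know of no published upper bound of smaller order than $mp$, the number of entries of the controller.

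In this paper, we show that $\kappa$ grows almost linearly with the number of channels. For $p\le m$, we prove

$$
\sum_{j=1}^p\Big\lceil \frac mj\Big\rceil\ \le\ \kappa(m,p)\ \le\ \min\Big\{\sum_{j=1}^p\Big\lceil \frac{jm}{p}\Big\rceil,\ (m+p)(1+\log_2p)(2+\ln p)\Big\}. \tag{1}
$$

Our contribution is the pair of upper bounds. They hold however fast the controller order is allowed to grow with the order of the systems. The lower bound, which exceeds $m\ln p$, is included to show how sharp they are. The first upper bound is exact for $p\le 2$ and for $m=p=3$. The second is always within a factor $O(\log 2p)$ of the truth, and we do not close this gap.

We borrow several ideas. Passing to limits of fixed-order controllers goes back to Byrnes and Anderson (1984). The first upper bound is modeled on the normic forms of Lang (1952). The second needs a counterpart of a theorem of Graber et al. (2005), which says that a family of varieties with a section over every curve contains a subfamily with rationally connected general fiber. Transfer functions only supply rational curves, so we prove a weaker conclusion from this weaker hypothesis. The use of Euler characteristics as an obstruction follows Esnault et al. (2015). The lower bound combines a construction of Fancsali and Sziklai (2014) in projective geometry with the perturbation of dependent compensators used by Wang (1996) and Ghosh and Wang (2000).

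Section 2 relates passivation to stabilization and states the problem. Section 3 proves the first upper bound, and Section 4 proves the second. Section 5 establishes sharpness and returns to fault-tolerant passivation.

*Notation:* We put $n=m+p$. The Grassmannian of $a$-dimensional subspaces of $\mathbb C^n$ is $\mathrm{Gr}(a,n)$. The vector of maximal minors of a matrix $A$ is $\mathrm{pl}(A)$. For $A$ of size $p\times n$ and $K$ of size $n\times p$, the Cauchy–Binet formula reads $\det(AK)=\langle \mathrm{pl}(A),\mathrm{pl}(K)\rangle$, with a bilinear pairing. Varieties are complex. A property holds for a *general* or *generic* point if it holds outside a proper algebraic subset.

## 2 Background and Problem Formulation

We consider real proper systems $P(s)=\mathsf C(s\,\mathrm{Id}-\mathsf A)^{-1}\mathsf B+\mathsf D$. Order always means McMillan degree, and systems of order $N$ are parameterized by their minimal realizations. The variable $z=(s-1)/(s+1)$ maps the closed right half-plane, including infinity, onto the disc $|z|\le1$.

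The graph $\Gamma(z)=\{(u,Pu)\}$ extends to a morphism $\mathbb P^1\to\mathrm{Gr}(m,n)$ of degree $N$ [Martin and Hermann (1978)]. We can write $\Gamma(z)=\ker A(z)$, where $A$ is a real $p\times n$ polynomial matrix of degree at most $N$, with full rank at every $z\in\mathbb C$ [Forney (1975)]. Likewise, the graph of a controller $u=Cy$ of order $q$ is the image of an $n\times p$ polynomial matrix $K(z)$ of full rank everywhere. Both $K$ and $\mathrm{pl}(K)$ can be taken of degree at most $q$. The loop is well-posed and internally stable if and only if

$$
\det\big(A(z)K(z)\big)\neq0\qquad\text{for all }|z|\le1. \tag{2}
$$

Conversely, suppose a real polynomial matrix $K$ satisfies (2) for finitely many systems. A small constant perturbation makes its lower $p\times p$ block invertible at $z=1$. It then defines a proper controller, of order at most $p\deg K$, that stabilizes all of them.

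We will also use the following fact. A real polynomial matrix of degree $e$, with full rank at every $z\in\mathbb C$, has a real one-sided polynomial inverse of degree $O(e)$, where the constant depends only on its size. This follows from Cramer's rule and a Bézout identity for the maximal minors.

**Definition 2.1.** Let $m=p=d$. An *I/O transformation* is a $2d\times2d$ real rational matrix $T$ such that $T$ and $T^{-1}$ are proper and stable. It acts by $(\tilde u,\tilde y)=T(u,y)$. It *passivizes* a system if $T\Gamma$ is the graph of a proper positive real transfer matrix.

Constant invertible matrices are the transformations of order zero. For $\rho\nu<1/4$, a system is *I/O $(\rho,\nu)$-passive* if it is dissipative with supply rate $u^\top y-\rho\|y\|^2-\nu\|u\|^2$.

**Proposition 2.1.** *Consider finitely many systems with $m=p=d$, and let $\rho\nu<1/4$.*

*i) If a transformation of order $q$ passivizes all of them, then a controller of order at most $q$ stabilizes all of them.*

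*ii) If a controller of order $q$ stabilizes all of them, then a transformation of order at most $c_dq$ makes all of them I/O $(\rho,\nu)$-passive, where $c_d$ depends only on $d$.*

*Proof.* i) For $|z|\le1$, we have $\operatorname{Re}\tilde u^*\tilde y\ge0$ on $T(z)\Gamma_i(z)$. At poles of the transformed system this holds by continuity. Hence $\ker([\mathrm{Id}\ \ \mathrm{Id}]\,T(z))$ is complementary to every $\Gamma_i(z)$. This kernel has degree at most $q$, because the minors of $T$ are proper and have a common denominator of degree $q$. A constant change of coordinates close to the identity turns it into the graph of a proper stabilizing controller.

ii) Write the graph of the controller as $\operatorname{im}K=\ker\tilde K$, where both matrices have degree at most $q$ and full rank everywhere. Let $K^\sharp$ be a polynomial left inverse of $K$ of degree $O(q)$. For $w=(u,y)$, put $a=\tilde Kw$ and $b=K^\sharp w$. The map $w\mapsto(a,b)$ is invertible at every $z\in\mathbb C$, so it is an I/O transformation. By (2), the $i$-th system becomes $b=R_ia$ with $R_i$ proper and stable.

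As $\rho\nu<1/4$, some real $c$ satisfies $c-\rho c^2-\nu>0$. Take $\tilde u=a$ and $\tilde y=ca+\varepsilon b$. The new supply rate is at least $c'\|a\|^2-c''\varepsilon^2\|b\|^2$, with $c',c''>0$ independent of $\varepsilon$. For small $\varepsilon>0$, the bounded real lemma provides a storage function for each system. $\square$

We may therefore work with controllers, and allow $m\ne p$.

**Definition 2.2.** An integer $k$ is *admissible* for $(m,p)$ if for every $N$ there is a $q$ with the following property: the $k$-tuples that have a common stabilizing controller of order at most $q$ are dense among all $k$-tuples of systems of order $N$.

**Problem 2.1.** Find the largest admissible integer, denoted $\kappa(m,p)$.

Discarding systems preserves admissibility, and transposition gives $\kappa(m,p)=\kappa(p,m)$. No restriction is placed on how $q$ depends on $N$.

## 3 An Explicit Obstruction to Simultaneous Stabilization

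We begin by turning admissibility into an algebraic property. Given $A_1,\dots,A_k\in\mathbb C[z]^{p\times n}$, a *common dependent compensator* is a matrix $K\in\mathbb C[z]^{n\times p}$, of rank $p$ over $\mathbb C(z)$, such that $\det(A_iK)\equiv0$ for all $i$.

**Proposition 3.1.** *Suppose the density property in Definition 2.2 holds for $N=p(e+1)$ and some $q$. Then any $A_1,\dots,A_k\in\mathbb C[z]^{p\times n}$ of degree at most $e$ have a common dependent compensator.*

*Proof.* Assume first that the $A_i$ are real. We approximate $zA_i$, which represents a system with hidden unstable modes.

A generic real $p\times n$ matrix of degree $e+1$ has full rank at every $z\in\mathbb C$ and a leading coefficient of full rank, and its last $p$ columns are independent at $z=1$. It therefore represents a proper system of order $N$. Its vector of maximal minors is a constant multiple of

$$(1-z)^N\det(s\,\mathrm{Id}-\mathsf A)\,\mathrm{pl}\big([-P(s)\ \ \mathrm{Id}]\big),$$

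which is a polynomial in $z$ depending continuously on the realization.

By density, there are tuples of systems with kernel matrices $A_i^{(l)}$, and controllers $K^{(l)}$ of order at most $q$ stabilizing them, such that $\mathrm{pl}(A_i^{(l)})\to z^p\,\mathrm{pl}(A_i)$. Normalize the coefficient vector of $\mathrm{pl}(K^{(l)})$ and pass to a convergent subsequence. The limit $v$ is a nonzero polynomial vector of degree at most $q$ satisfying the Plücker relations.

By (2), $z^p\langle\mathrm{pl}(A_i),v\rangle$ is a limit of polynomials with no zeros in the disc. It vanishes at $z=0$, so it vanishes identically by Hurwitz's theorem. Thus the subspace of $\mathbb C(z)^n$ defined by $v$ gives the required $K$.

Finally, consider the complex tuples of degree at most $e$ for which such a vector $v$ of degree at most $q$ exists. They form an algebraic set, because $v$ ranges over a projective variety. This set contains all real tuples, so it contains all complex ones. $\square$

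We now exhibit tuples that have no common dependent compensator.

**Proposition 3.2.** *If $k>\sum_{j=1}^p\lceil jm/p\rceil$, there are $A_1,\dots,A_k$ of degree at most one with no common dependent compensator.*

*Proof.* Index rows by $a=0,\dots,p-1$ and columns by $b=0,\dots,n-1$. Let $\alpha_a=\lfloor an/p\rfloor$, and let $w_{ab}\in\{0,\dots,n-1\}$ be the residue of $b-\alpha_a$ modulo $n$. Choose algebraically independent numbers $g_{ab}$, and define

$$G(x)=\big(g_{ab}\,x^{w_{ab}}\big),\qquad \Delta(t)=\operatorname{diag}(1,t,\dots,t^{n-1}).$$

For distinct numbers $c_1,\dots,c_k$, put

$$A_i=\operatorname{diag}(t^{\alpha_0},\dots,t^{\alpha_{p-1}})\,G(c_it)\,\Delta(t)^{-1}.$$

Every exponent of $t$ in $A_i$ is $0$ or $n$, so $A_i$ has degree at most one in $z=t^n$.

Suppose $K$ is a common dependent compensator. Let $U(t)$ be the column space of $\Delta(t)^{-1}K(t^n)$, extended holomorphically to $t=0$ as a map into $\mathrm{Gr}(p,n)$. For a primitive $n$-th root of unity $\zeta$, we have $U(\zeta t)=\Delta(\zeta)^{-1}U(t)$. Hence $U(0)$ is invariant under a diagonal matrix with distinct eigenvalues. It is therefore the coordinate subspace of some set $I$ of $p$ columns.

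Let $v(t)$ be a holomorphic Plücker vector of $U(t)$ with $v(0)\ne0$. The polynomial $x\mapsto\langle\mathrm{pl}(G(x)),v(t)\rangle$ vanishes at $c_1t,\dots,c_kt$. Letting $t\to0$ shows that $x^k$ divides the minor of $G(x)$ with columns $I$. The terms of this minor cannot cancel. Consequently, every matching of the rows with the columns in $I$ has total weight $\sum w_{ab}\ge k$.

We construct a lighter matching. Define $\alpha_a$ by the same formula for all $a\in\mathbb Z$, and list $I+n\mathbb Z$ as an increasing sequence $(b_a)$. Both sequences increase by $n$ when $a$ increases by $p$. Shift the numbering of $(b_a)$ so that $b_a\ge\alpha_a$ for all $a$, while $b_{a_0-1}<\alpha_{a_0}$ for some $a_0$. For $j=1,\dots,p$, we then have

$$0\le b_{a_0-j}-\alpha_{a_0-j}\le\alpha_{a_0}-j-\alpha_{a_0-j}\le\lceil jn/p\rceil-j=\lceil jm/p\rceil .$$

Matching row $a \bmod p$ with column $b_a \bmod n$ gives total weight less than $k$, a contradiction. $\square$

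The two propositions give our first bound.

**Theorem 3.1.** *We have $\kappa(m,p)\le\sum_{j=1}^p\lceil jm/p\rceil$. For larger $k$, the density property fails for every $q$, already for systems of order $2p$.*

## 4 Extension to Systems with Many Channels

The bound of Theorem 3.1 is about $mp/2$ for large $p$. To improve it, we study all tuples at once.

Fix an admissible $k\ge2$. Let $B=\mathbb P^M$, with $M=kpn-1$, be the projective space of tuples $A=(A_1,\dots,A_k)$ of constant $p\times n$ matrices. Let $W=\mathrm{Gr}(p,n)\times(\mathbb P^{p-1})^k$, and define

$$
X=\big\{(A,U,l_1,\dots,l_k)\in B\times W:\ l_i^\top A_i|_U=0\text{ for all }i\big\}. \tag{3}
$$

Over each point of $W$, these are $kp$ independent linear equations in $A$. Hence $X$ is a projective bundle over $W$, so it is smooth and irreducible.

A morphism $\mathbb P^1\to B$ is given by a tuple of polynomial matrices. Proposition 3.1 provides a common dependent compensator $K$, and we can choose nonzero left null vectors $l_i(z)$ of $A_iK$. Therefore,

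$$
\text{every morphism }\mathbb P^1\to B\text{ lifts to }X. \tag{4}
$$

We will deduce from (4) that a certain Euler characteristic equals one. We will then show that it is even when $k$ is large.

We use the following known results. In all of them, $Y$ is a smooth irreducible projective variety, $\omega_Y$ is its canonical bundle, and $\pi:Y\to B$ is a surjective morphism.

- **(F1)** [Kollár (1996), Chapters II and IV.] The scheme $\mathrm{Mor}(\mathbb P^1,Y)$ has countably many irreducible components. Suppose the curves of one component cover a dense subset of $Y$. Then for a general member $g$, the bundle $g^*T_Y$ is globally generated, and the scheme is smooth at $g$ with tangent space $H^0(g^*T_Y)$. If a family of rational curves through one point covers a dense subset of $Y$, then $H^0(Y,\Omega^j_Y)=0$ for all $j\ge1$.
- **(F2)** [Hard Lefschetz; Voisin (2002).] For a Kähler class $\eta$, multiplication by $\eta^{\dim Y-i}$ is an isomorphism $H^0(Y,\Omega_Y^i)\to H^{\dim Y-i}(Y,\omega_Y)$.
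- **(F3)** [Kollár (1986), Theorem 2.1.] The sheaves $R^i\pi_*\omega_Y$ are torsion-free.
- **(F4)** Let $B^\circ$ be the set of regular values of $\pi$. For a general line $L$, the map $\pi_1(L\cap B^\circ)\to\pi_1(B^\circ)$ is onto [Goresky and MacPherson (1988)]. Every $\pi_1(B^\circ)$-invariant cohomology class on a fiber over $B^\circ$ is the restriction of a class on $Y$ [Deligne (1971), Théorème 4.1.1].

Consider irreducible projective varieties $Y$ equipped with a morphism to $X$, and write $\pi:Y\to B$ for the composite. We call $Y$ *$D$-lifting* if every morphism $\mathbb P^1\to B$ of degree at most $D$ lifts to $Y$. Let $\mathcal Q_D$ be the projective space of vectors of $M+1$ polynomials of degree at most $D$. The morphisms of degree $D$ form an open subset of it.

**Proposition 4.1.** *Let $H$ be an irreducible family of morphisms $g:\mathbb P^1\to Y$ such that $\pi\circ g$ has degree $D$. Suppose the closure of the image of $H$ in $\mathcal Q_D$ has codimension at most $c\le D$. Then the closure $Y'$ of the union of these curves is $(D-c)$-lifting.*

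*Proof.* Embed $Y'$ in a projective space, and let $e$ be the degree of the curves of $H$. Consider the $f\in\mathcal Q_D$ for which there is a nonzero polynomial vector $g$, of degree at most $e$, such that $(f(z),g(z))$ identically satisfies the bihomogeneous equations of the graph of $\pi|_{Y'}$. These $f$ form a closed set. It contains the image of $H$, so it has a component of codimension at most $c$.

If $f$ has degree at most $D-c$, then $\{hf:\deg h\le c\}$ is a projective subspace of $\mathcal Q_D$ of dimension $c$. It must meet that closed set. The corresponding $g$ lifts $f$, since $hf$ and $f$ define the same morphism. $\square$

**Proposition 4.2.** *There are a smooth $Y$, an integer $D\ge\dim Y+2$, and a component $H$ of $\mathrm{Mor}(\mathbb P^1,Y)$ dominating $\mathcal Q_D$, such that:*

*i) the curves of $H$ cover a dense subset of $Y$;*

*ii) $\pi$ is onto and has connected fibers;*

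*iii) $H^0(Y,\Omega_Y^j)=0$ for all $j\ge1$;*

*iv) for general $g\in H$, the map $\pi$ is a submersion along $g$, and $E=\ker(g^*T_Y\to g^*\pi^*T_B)$ is a sum of line bundles of degree at least $-1$.*

*Proof.* The least dimension of a $D$-lifting variety is nondecreasing in $D$, and it is at most $\dim X$ by (4). It thus equals a constant $\delta$ for all $D\ge D_0$, for some $D_0\ge1$. Take $D=D_0+\delta+2$, and a $D$-lifting $Y$ of dimension $\delta$.

As there are only countably many components of $\mathrm{Mor}(\mathbb P^1,Y)$, one of them dominates $\mathcal Q_D$. By Proposition 4.1 and the minimality of $\delta$, its curves cover a dense subset of $Y$. A general one therefore lifts to a resolution of singularities of $Y$. Replace $Y$ by this resolution, and choose a dominating component $H$ again. Proposition 4.1 shows that the new $Y$ is $D$-lifting, and that i) holds.

Constant maps lift, so $\pi$ is onto. For a general line $L$, the variety $\pi^{-1}(L)$ is irreducible by Bertini's theorem, and it has a section over $L$. The finite part of its Stein factorization thus has degree one. Hence the general fiber of $\pi$ is connected. Since $B$ is normal, all fibers are connected, which proves ii).

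Fix a general $g\in H$. Let $H'$ be a component, containing $g$, of the set of $g'\in H$ with $g'(0)=g(0)$. It has codimension at most $\delta$ in $H$. Near $g$, the fibers of $H\to\mathcal Q_D$ have their generic dimension, so the image of $H'$ has codimension at most $\delta$. By Proposition 4.1, the curves of $H'$ sweep out a $D_0$-lifting subvariety, which must be all of $Y$. Now (F1) gives iii).

Lastly, put $f=\pi\circ g$. By (F1) and generic smoothness, the differential $H^0(g^*T_Y)\to H^0(f^*T_B)$ of $H\to\mathcal Q_D$ is onto. Since $f^*T_B$ is globally generated, the sequence

$$0\to E\to g^*T_Y\to f^*T_B\to0$$

is exact. Its cohomology sequence embeds $H^1(E)$ in $H^1(g^*T_Y)=0$. Every vector bundle on $\mathbb P^1$ splits into line bundles, so iv) follows. $\square$

Property iv) says that the vertical tangent bundle is not very negative along the lifted curves. We now show that a holomorphic form on the fibers would force it to be.

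**Proposition 4.3.** *For $Y$ as in Proposition 4.2, the general fiber $F$ of $\pi$ satisfies $\chi(F,\mathcal O_F)=1$.*

*Proof.* Let $r=\dim F$. As $F$ is connected, Hodge symmetry reduces the claim to $H^0(F,\Omega_F^j)=0$ for $j\ge1$. Assume otherwise, and let $j\in\{1,\dots,r\}$ be the largest index for which this space is nonzero. Define

$$\mathcal F=R^{r-j}\pi_*\omega_Y\otimes\omega_B^{-1}.$$

By (F3), $\mathcal F$ is locally free outside a set of codimension at least two. A general rational curve of any fixed positive degree avoids that set.

*Restriction to a curve.* Let $\mathcal M$ be the variety of morphisms $\mathbb P^1\to B$ of a fixed positive degree. The evaluation map $\mathcal M\times\mathbb P^1\to B$ is smooth, so pulling back along it preserves the smoothness of $Y$ and commutes with higher direct images. Now apply generic smoothness and generic flatness over $\mathcal M$. For general $f\in\mathcal M$, the variety $V=Y\times_B\mathbb P^1$ is smooth of dimension $r+1$, and its projection $\phi:V\to\mathbb P^1$ satisfies

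$$
R^{r-j}\phi_*\omega_V\cong f^*\mathcal F\otimes\mathcal O(-2). \tag{5}
$$

Moreover, $V$ is connected by Proposition 4.2 ii).

For $0\le i\le r$, combining (F2) on $V$ with the Leray spectral sequence gives an exact sequence

$$
0\to H^1(\mathbb P^1,R^{r-i-1}\phi_*\omega_V)\to H^0(V,\Omega_V^{i+1})\xrightarrow{\ \Theta_i\ }H^0(\mathbb P^1,R^{r-i}\phi_*\omega_V)\to0, \tag{6}
$$

where $\Theta_i$ is induced by multiplication by $\eta^{r-i}$.

Suppose an $(i+1)$-form $\beta$ restricts to zero on the smooth fibers $F_z$. Wherever $\phi$ is a submersion, we can write $\beta=dz\wedge\alpha$ for a unique relative $i$-form $\alpha$. At a regular value $z$,

$$
(\Theta_i\beta)(z)=dz\otimes\big(\eta^{r-i}\,\alpha|_{F_z}\big). \tag{7}
$$

By (F2) on $F_z$, this value determines $\alpha|_{F_z}$.

*Positivity on lines.* Let $f$ be a general line, and let $\beta\in H^0(V,\Omega_V^j)$. The class of $\beta|_F$ is invariant under the monodromy along the line. By (F4), it is the restriction of a class on $Y$. Restriction respects Hodge types and $H^0(Y,\Omega_Y^j)=0$, so $\beta|_F=0$.

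Thus (7) applies to every such $\beta$, and it shows that $\Theta_{j-1}$ is injective. By (5) and (6), $H^1(f^*\mathcal F\otimes\mathcal O(-2))=0$. In other words, all summands of $f^*\mathcal F$ have degree at least one.

*Positivity in degree $D$.* If $f$ is a $D$-fold cover of a general line, all summands of $f^*\mathcal F$ have degree at least $D$. Equivalently, $H^1(f^*\mathcal F\otimes\mathcal O(-D-1))=0$. By semicontinuity, the same holds for a general $f$ of degree $D$.

*The contradiction.* Choose a general pair $(g,z_0)\in H\times\mathbb P^1$, and put $f=\pi\circ g$. Then $f$ is general of degree $D$, and $g(z_0)$ is a general point of $Y$. Hence some holomorphic $j$-form $\alpha_0$ on $F_{z_0}$ is nonzero at $g(z_0)$. Choose further distinct regular values $z_1,\dots,z_j$.

The summands of the bundle (5) have degree at least $D-2\ge j$, so its sections can take arbitrary values at these $j+1$ points. By the maximality of $j$, every holomorphic $(j+1)$-form on $V$ restricts to zero on the smooth fibers. Therefore (6) and (7), with $i=j$, give a form $\beta=dz\wedge\alpha$ such that

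$$\alpha|_{F_{z_0}}=\alpha_0,\qquad \alpha|_{F_{z_1}}=0,\ \dots,\ \alpha|_{F_{z_j}}=0.$$

The curve $g$ defines a section of $\phi$, and the vertical tangent bundle along this section is $E$. Evaluating $\beta$ along it gives a holomorphic section of $\mathcal O(-2)\otimes\Lambda^jE^*$ that is nonzero at $z_0$ and has $j$ zeros. But by Proposition 4.2 iv), all summands of this bundle have degree at most $j-2$. This is impossible. $\square$

We next compute the same Euler characteristic from the equations (3).

**Proposition 4.4.** *There are $k$ symmetric polynomials in $\mathbb F_2[x_1,\dots,x_p]$, each with zero constant term, whose product is not in the ideal $(x_1^n,\dots,x_p^n)$.*

*Proof.* We work in the Grothendieck rings $K_0$ of smooth projective varieties. We use the projection formula, and the fact that $K_0$ of a projective bundle is generated over $K_0$ of its base by the powers of $\mathcal O(1)$ [Fulton (1998), Chapter 15].

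Let $S$ be the tautological bundle on $\mathrm{Gr}(p,n)$, and let $\mathcal O_i(1)$ be the hyperplane bundle of the $i$-th factor $\mathbb P^{p-1}$. The Koszul complex of (3) gives

$$[\mathcal O_X]=\prod_{i=1}^k\ \sum_{j=0}^p(-1)^j\big[\Lambda^jS\otimes\mathcal O_i(-j)\otimes\mathcal O_B(-j)\big]\quad\text{in }K_0(B\times W).$$

Since $X$ is a projective subbundle of $B\times W$, the restriction $K_0(B\times W)\to K_0(X)$ is onto. In particular, the pushforward of $[\mathcal O_Y]$ to $X$ is the restriction of some class $\xi$.

The class $[\mathcal O_F]$ is the pullback of the class of a general point $b\in B$. Proposition 4.3 and the projection formula yield

$$
1=\chi\Big(W,\ \xi|_{\{b\}\times W}\cdot\prod_{i=1}^k\sum_{j=0}^p(-1)^j\big[\Lambda^jS\otimes\mathcal O_i(-j)\big]\Big).
$$

Write $\xi|_{\{b\}\times W}$ as a sum of classes $\xi_0\prod_i[\mathcal O_i(a_i)]$, with $\xi_0\in K_0(\mathrm{Gr}(p,n))$. Pushing forward to the Grassmannian expresses $1$ as a sum of integers $\chi(\xi_0\gamma_{a_1}\cdots\gamma_{a_k})$, where

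$$\gamma_a=\sum_{j=0}^p(-1)^j\,\chi\big(\mathbb P^{p-1},\mathcal O(a-j)\big)\,[\Lambda^jS].$$

Hence some product $\gamma_{a_1}\cdots\gamma_{a_k}$ is not divisible by two. The rank of $\gamma_a$ is the $p$-th finite difference of a polynomial of degree $p-1$, so it is zero.

Pull back to the bundle of complete flags in $S$. Pushforward is a left inverse of this pullback, so the product is still not divisible by two. On the flag bundle, $[S]=L_1+\dots+L_p$ for classes of line bundles $L_c$. Put $x_c=1-L_c$. Each $\gamma_a$ is an integer symmetric polynomial in the $x_c$, and its constant term is its rank, namely zero.

It remains to check that $x_c^n=0$. The class $n-L_c$ is that of a vector bundle, so $nL_c^{-1}=1+[E']$ for a vector bundle $E'$. The alternating sum of exterior powers is multiplicative, and it vanishes on the trivial line bundle. Applying it gives $(1-L_c^{-1})^n=0$, and hence $x_c^n=0$. $\square$

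The last ingredient is elementary. The generators in its proof are of the kind used to split the cohomology of $BU$ [Husemoller (1971)].

**Proposition 4.5.** *If $k\ge n(1+\log_2p)(2+\ln p)$, then any product of $k$ symmetric polynomials in $\mathbb F_2[x_1,\dots,x_p]$ with zero constant term lies in $(x_1^n,\dots,x_p^n)$.*

*Proof.* Let $\sigma_t$ be the $t$-th elementary symmetric polynomial. For $1\le t\le p$, write $t=2^ij$ with $j$ odd, and define

$$y_t=\sigma_{2^i}(x_1^j,\dots,x_p^j).$$

Over $\mathbb Z$, $y_t$ equals $c\,\sigma_t$ plus a polynomial in $\sigma_1,\dots,\sigma_{t-1}$ with zero constant term. To find $c$, substitute the $t$-th roots of unity and $p-t$ zeros. Then $\sigma_1=\dots=\sigma_{t-1}=0$ and $\sigma_t=\pm1$. The nonzero $j$-th powers are the roots of $(x^{2^i}-1)^j$, so $y_t=\pm j$. Thus $c$ is odd, and $y_1,\dots,y_p$ generate the symmetric polynomials over $\mathbb F_2$.

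Let $h_t$ be the least power of two with $jh_t\ge n$, so that $h_t<2n/j$. In characteristic two,

$$y_t^{h_t}=\sigma_{2^i}(x_1^{jh_t},\dots,x_p^{jh_t})\in(x_1^n,\dots,x_p^n).$$

Each odd $j$ arises from at most $1+\log_2p$ values of $t$. Therefore

$$\sum_{t=1}^ph_t<2n(1+\log_2p)\sum_{j\le p,\ j\text{ odd}}\frac1j\le n(1+\log_2p)(2+\ln p)\le k.$$

The given product is a sum of monomials in the $y_t$, each with at least $k$ factors. Every such monomial is divisible by some $y_t^{h_t}$. $\square$

Propositions 4.4 and 4.5 show that an admissible $k$ is less than $n(1+\log_2p)(2+\ln p)$. Together with the symmetry between $m$ and $p$, this proves our main result.

**Theorem 4.1.** *Let $\mu=\min(m,p)$, and let*

$$k\ge(m+p)(1+\log_2\mu)(2+\ln\mu).$$

*Then there is an order $N$ with the following property. For every $q$, there is a nonempty open set of $k$-tuples of proper systems of order $N$, with $m$ inputs and $p$ outputs, that have no common stabilizing LTI controller of order at most $q$.*

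## 5 Applications

We first measure the sharpness of the two bounds, and then apply them to systems with several fault modes.

### 5.1 The Generic Simultaneous Stabilization Number

The flag in the next proof is dual to the one in Fancsali and Sziklai (2014, Lemma 18).

**Proposition 5.1.** *Let $k=\sum_{j=1}^p\lceil m/j\rceil$. For every $N$, a generic $k$-tuple of proper systems of order $N$ has a common stabilizing controller of order at most $c(N+1)$, where $c$ depends only on $m$ and $p$.*

*Proof.* For $a=1,\dots,p$, divide with remainder:

$$n-a=t_a(p-a+1)+r_a,\qquad t_a=\lceil m/(p-a+1)\rceil .$$

Distribute $k$ subspaces $L_1,\dots,L_k\subset\mathbb C^n$ of codimension $p$ among $p$ levels, with $t_a$ of them at level $a$. Add to level $a$ one auxiliary subspace of codimension $a-1+r_a$. Let $\mathcal B$ be the product of Grassmannians parameterizing all these subspaces.

Let $\mathcal I$ parameterize such a collection together with a flag $U_1\subset\dots\subset U_p$, where $\dim U_a=a$ and $U_a$ meets every subspace of level $a$ nontrivially. This is a bundle over the flag variety whose fiber is a product of Schubert varieties, so it is irreducible. Level $a$ imposes $n-a$ conditions, and the flag variety has dimension $\sum_a(n-a)$. Hence $\dim\mathcal I=\dim\mathcal B$.

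At a general point of $\mathcal I$, the images in $\mathbb C^n/U_a$ of the subspaces of level $a$ are general, and their codimensions add up to $n-a$. With $U_0=0$, it follows that

$$U_a=\bigcap_{L\text{ of level }a}(L+U_{a-1}).$$

Thus $\mathcal I\to\mathcal B$ is birational, and $U_p$ is a rational function on $\mathcal B$ defined over $\mathbb R$.

The locus $\dim(U_p\cap L_i)\ge2$ has codimension at least two in $\mathcal I$. To see this, fix the flag, and parameterize $L_i$ birationally by a line $\ell\subset U_a$ and the subspace $L_i/\ell$. The condition asks subspaces of dimensions $m-1$ and $p-1$ to meet in $\mathbb C^{n-1}$, which has codimension two or is impossible. The indeterminacy locus of $U_p$ in $\mathcal B$ also has codimension at least two.

Fix general real auxiliary subspaces. We obtain a closed set $Z\subset\mathrm{Gr}(m,n)^k$ of codimension at least two, outside of which $U_p$ is regular and meets each $L_i$ in exactly a line.

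At a point outside $Z$, write $L_i=\ker A_i$ and $U_p=\operatorname{im}K$. We claim that the linear map

$$J:\ Q\longmapsto\big(\operatorname{tr}(\operatorname{adj}(A_iK)A_iQ)\big)_{i=1}^k$$

is onto. Move only $A_i$, with velocity $\dot A_i$, and let $\dot K$ be the resulting velocity of $K$. Differentiating the identities $\det(A_lK)=0$ shows that all entries of $J\dot K$ vanish except the $i$-th, which is $-\operatorname{tr}(\dot A_iK\operatorname{adj}(A_iK))$. This entry can be made nonzero, because $A_iK$ has corank one. The claim follows.

Constant transformations near the identity act analytically on minimal realizations, and move $\Gamma_i(z)$ in every direction. For fixed $z$, the condition $(\Gamma_i(z))_i\in Z$ therefore has codimension at least two among complex realizations. Consequently, a generic tuple avoids $Z$ for all $z\in\mathbb C$.

For a real tuple of this kind, $U_p$ defines a curve of degree $O(N)$. It is the image of a real polynomial matrix $K(z)$ of degree $O(N)$ with full rank everywhere. The polynomial matrix $J(z)$ then has full row rank everywhere, so $JQ=(1,\dots,1)$ has a real polynomial solution $Q$ of degree $O(N)$. We get

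$$\det\big(A_i(K+\varepsilon Q)\big)=\varepsilon+O(\varepsilon^2)$$

uniformly on $|z|\le1$. For small $\varepsilon>0$, the matrix $K+\varepsilon Q$ satisfies (2) for every $i$. $\square$

Theorems 3.1 and 4.1 and Proposition 5.1 now give the following.

**Theorem 5.1.** *The bounds (1) hold for all $p\le m$. In particular, $\kappa(m,2)=\lceil3m/2\rceil$ for all $m\ge2$, $\kappa(3,3)=6$, and $\kappa(d,d)=d^{1+o(1)}$ as $d\to\infty$.*

### 5.2 Passivation of Multiple Fault Modes

Proposition 2.1 translates these results into statements about I/O transformations.

**Theorem 5.2.** *Consider $k$ proper LTI modes with $d$ inputs and $d$ outputs, and let $\rho\nu<1/4$.*

*i) Suppose $k\le\sum_{j=1}^d\lceil d/j\rceil$. For every $N$ and a generic tuple of modes of order $N$, one transformation of order $O(N+1)$ makes all the modes I/O $(\rho,\nu)$-passive. The implied constant depends only on $d$.*

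*ii) Suppose $k>\min\{d(d+1)/2,\ 2d(1+\log_2d)(2+\ln d)\}$. There is an $N$ such that, for every $q$, a nonempty open set of tuples of modes of order $N$ admits no common passivizing transformation of order at most $q$. If $k>d(d+1)/2$, one can take $N=2d$.*

In this bounded-order sense, handling $k$ generic modes requires $\Omega(k/\log^2k)$ channels, and $O(k/\log k)$ channels suffice.

**Example 5.1.** Consider an agent with three inputs and three outputs. A generic nominal mode and five generic faulty modes of order $N$ can be passivized together, by a transformation whose order is linear in $N$. With a sixth faulty mode this fails, even for $N=6$. Whatever order the designer allows for the transformation, an open set of such agents cannot be passivized.

**Remark 5.1.** The open sets in Theorems 4.1 and 5.2 depend on $q$. The theorems rule out every order bound that depends only on the dimensions and the order of the modes. They do not rule out solutions whose order is unbounded over tuples of a fixed order. Also, genericity includes the feedthrough matrices, so we make no claim about generic strictly proper modes.

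## 6 Conclusions

We studied how many generic proper LTI systems one I/O transformation can passivize, when its order is bounded in terms of theirs. After reducing the problem to simultaneous stabilization, we showed that any such order bound forces every tuple of polynomial matrices to have a common dependent compensator. An explicit cyclic construction then gave upper bounds that are exact for two outputs and for $3\times3$ systems. A Hodge-theoretic argument, followed by a computation modulo two, showed that the answer for $d\times d$ systems is $O(d\log^2d)$, against a lower bound of $d\ln d$.

Two questions remain open. The first is whether the lower bound in (1) is always exact; the first undecided square case is $9\le\kappa(4,4)\le10$. The second is whether an almost linear bound holds with no restriction on the order.
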